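# Importance sampling with an estimated finite-memory behavior policy has optimal worst-case tail exponent $1+\sqrt5$ in finite MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract**
Regression importance sampling (RIS) replaces the behavior policy in an importance weight by a maximum likelihood estimate fitted to the same trajectories. This substitution never increases asymptotic variance. We determine what it costs at high confidence, and how much of that cost any other estimate of the behavior policy can remove. Fix a history length $n$, a finite set of at least $n+3$ states, and a finite set of at least two actions. Consider all Markov decision processes on these sets, with all horizons, in which the correctly weighted return is bounded by one. With $m$ trajectories, ordinary importance sampling makes an error of fixed size with probability $e^{-\Omega(m)}$. We show that the worst-case probability for count-based RIS is $m^{-3+o(1)}$. For the best rule that fits a policy of history length $n$ without being given the target or behavior policy, it is $m^{-(1+\sqrt5)+o(1)}$. Both lower bounds hold on-policy. The matching upper bounds follow from concentration inequalities whose constants depend on neither the horizon nor the smallest action probability.

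**Keywords** Reinforcement learning · Policy evaluation · Importance sampling · Lower bounds

## 1 Introduction

Before a reinforcement learning (RL) agent is deployed, its policy usually has to be evaluated from a limited batch of trajectories. When a mistaken evaluation is costly, small average error is insufficient. Large errors must also be rare.

Hanna et al. (2021) showed that importance sampling benefits from estimating the behavior policy, even if that policy is known and even if the data are on-policy. Their estimator RIS($n$) fits a policy that conditions on the last $n$ steps and divides by the fitted probabilities. Its asymptotic variance is at most that of ordinary importance sampling (OIS), which divides by the true probabilities. They suggested on empirical grounds that RIS should always be preferred (their Sect. 9.2). They also asked for concentration inequalities that would do for RIS what Hoeffding's inequality does for OIS (their Sect. 9.4).

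In this article we find the best possible exponent in such an inequality for finite Markov decision processes (MDPs). We work in the setting where Hoeffding's inequality applies: every term of the OIS average lies in $[-1,1]$. We fix $n$, at least $n+3$ states and at least two actions, and take the worst case over dynamics, policies and horizons. The probability that $m$ trajectories give an error of at least a fixed $\epsilon$ is then as follows.

| Denominator of the importance weight | Worst-case probability |
|---|---|
| True behavior policy | at most $2e^{-m\epsilon^2/2}$ |
| Count-based estimate, RIS($n$) | $m^{-3+o(1)}$ |
| Best estimate of history length $n$, computed without knowing either policy | $m^{-(1+\sqrt5)+o(1)}$ |

Thus RIS has no Hoeffding-type inequality that is uniform over problems. Smoothing, regularization, early stopping and sample splitting cannot supply one, since they only change how the behavior policy is fitted. Maximum likelihood is also not the best fit. Its exponent can be raised from $3$ to any number below $1+\sqrt5\approx3.236$, at no cost in asymptotic variance, and it cannot be raised beyond $1+\sqrt5$.

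The lower bounds come from a branch of the MDP that only a few trajectories enter. The harder part is to show that no other MDP is worse. For this we prove two inequalities for relative entropy, with constants $1/3$ and $1/(1+\sqrt5)$, and combine them with a bound on visit counts that is uniform in the horizon.

Section 2 defines the setting. Section 3 presents the example and the lower bounds. Section 4 constructs the improved estimator and states the matching upper bounds. We then discuss related work, limitations and open questions. The longer proofs are in the appendices.

## 2 Background

### 2.1 Notation

The environment is an episodic MDP with finite state set $\mathcal S$, finite action set $\mathcal A$, stationary transition probabilities and horizon $l$. A trajectory ends after $l$ steps or on reaching the terminal state $s_\infty\in\mathcal S$, where no action is recorded. The data $D=(H_1,\dots,H_m)$ are independent trajectories of a stationary Markovian behavior policy $\pi_b$. Given a stationary Markovian target policy $\pi$ and a real function $\chi$ of trajectories, such as the return, we wish to estimate $\bar\chi=\mathbf E[\chi(H)\mid H\sim\pi]$.

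Fix a history length $n\ge0$. The *context* $c_t$ consists of the current state and the preceding $n$ state-action pairs, or all preceding pairs if $t<n$. Let $d$ be the number of contexts, counting one for termination. It depends only on $|\mathcal S|$, $|\mathcal A|$ and $n$. Let $\Pi^n$ be the set of all maps from contexts to action distributions.

Logarithms are natural. For $x,y\ge0$ we write $\mathrm{kl}(x,y)=x\log(x/y)-x+y$, with the usual conventions at zero. Then $\mathrm{KL}(r\|q)=\sum_a\mathrm{kl}(r(a),q(a))$, and for $y>0$,

$$(\sqrt x-\sqrt y)^2\le \mathrm{kl}(x,y)\le (x-y)^2/y. \tag{1}$$

The left inequality also holds for $y=0$.

### 2.2 Importance sampling with an estimated behavior policy

For $\hat\pi\in\Pi^n$, define

$$\mathrm{IS}(\hat\pi)=\frac1m\sum_{i=1}^m\chi(H_i)\prod_t\frac{\pi(A^i_t|S^i_t)}{\hat\pi(A^i_t|c^i_t)}=\frac1m\sum_{i=1}^m w_iX_i, \tag{2}$$

where

$$X_i=\chi(H_i)\prod_t\frac{\pi(A^i_t|S^i_t)}{\pi_b(A^i_t|S^i_t)},\qquad w_i=\prod_t\frac{\pi_b(A^i_t|S^i_t)}{\hat\pi(A^i_t|c^i_t)}.$$

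OIS takes $\hat\pi=\pi_b$, so that every $w_i=1$. RIS($n$) takes the maximum likelihood policy in $\Pi^n$, which is given by the action frequencies observed in each context.

**Definition 1** (*bounded problem*) A problem consists of an MDP on $\mathcal S$ and $\mathcal A$, a horizon, and $\pi,\pi_b,\chi$. It is bounded if $\pi(a|s)>0$ implies $\pi_b(a|s)>0$, and $|X_i|\le1$ almost surely.

Every on-policy problem with $|\chi|\le1$ is bounded. In a bounded problem $\mathbf E X_i=\bar\chi$, and Hoeffding's inequality gives the first row of the table above.

**Definition 2** (*fitting rule*) A fitting rule is a possibly randomized map from $D$ to a policy $\hat\pi\in\Pi^n$ that gives positive probability to every observed context-action pair. The map may depend on $m$, the MDP, the horizon and $\chi$. It may not depend on $\pi$ or $\pi_b$.

The last condition ensures that the behavior policy is actually estimated. A rule that was given either policy in an on-policy problem could return it and reproduce OIS.

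## 3 Heavy tails from an estimated behavior policy

In this section we describe one family of problems and show that it limits every fitting rule.

### 3.1 A rarely entered loop

The MDP has a start state, the terminal state, and loop states $s_0,\dots,s_n$. From the start state the agent moves to $s_0$ with probability $1/m$ and otherwise terminates. It then follows the cycle $s_0\to\dots\to s_n\to s_0$, whatever its actions. The horizon is $l=1+(n+1)h$, so a trajectory that enters the loop visits $s_n$ exactly $h$ times.

The policy $\pi=\pi_b$ takes action $a_0$ everywhere except at $s_n$. There it takes $a_1$ with probability $\theta$ and $a_0$ otherwise. All visits to $s_n$ have the same context $c^\star$. Let $\chi$ indicate that the loop was entered. This is the undiscounted return for a reward of $1/h$ at $s_n$, and $\bar\chi=1/m$.

The following informal calculation explains the two exponents. Measure probabilities from $1/2$ in units of $1/(2\sqrt h)$. Let $y$ be the true probability of $a_1$, let $\hat y$ be its estimate, and let $Y_i$ be its frequency in entering trajectory $i$. A configuration of frequencies has probability about $\exp(-\sum_i(Y_i-y)^2/2)$, and

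$$\log w_i\approx\tfrac12(Y_i-\hat y)^2-\tfrac12(Y_i-y)^2 .$$

Suppose that $y=0$ and three trajectories enter, with frequencies $(-u,2u,2u)$. Maximum likelihood gives $\hat y=u$. A weight of $e^{3u^2/2}$ therefore occurs with probability about $e^{-9u^2/2}$, which is a tail exponent of $3$.

Suppose instead that two trajectories enter, with frequencies $(-u,u)$. Any estimate is at distance at least $u$ from one of them, say the first. If $y=-\gamma u$, that trajectory has weight at least $e^{(\gamma-\gamma^2/2)u^2}$, and the configuration has probability about $e^{-(1+\gamma^2)u^2}$. The resulting exponent is

$$\frac{1+\gamma^2}{\gamma-\gamma^2/2}=1+\sqrt5\qquad\text{at }\gamma=\frac{\sqrt5-1}{2}. \tag{3}$$

### 3.2 Theoretical analysis

**Theorem 1** *Let $|\mathcal S|\ge n+3$, $|\mathcal A|\ge2$ and $m\ge3$. Suppose that either*

*(a) $p>3$ and the fitting rule is that of RIS($n$), or*

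*(b) $p>1+\sqrt5$ and the fitting rule is arbitrary.*

*There is an $x_0$, depending only on $p$, such that for every $x\ge x_0$ some bounded on-policy problem with horizon $1+(n+1)\lceil\log^2x\rceil$ satisfies*

$$\Pr\big(\mathrm{IS}(\hat\pi)-\bar\chi\ge x/m\big)\ge x^{-p}.$$

*Proof* See Appendix 1.

For $n=0$ and $x=\epsilon m$, the example has three states, two actions and horizon $O(\log^2m)$. Its two action probabilities in the loop tend to $1/2$, so the heavy tail is not caused by small denominators.

## 4 Attaining the optimal exponent

We now show that the exponents in Theorem 1 are exact.

### 4.1 Two inequalities for relative entropy

Suppose the actions observed in one context are divided into groups. Group $g$ has size $n_g>0$ and empirical distribution $r_g$. Put

$$K_g(q)=n_g\,\mathrm{KL}(r_g\|q),\qquad K(q)=\sum_gK_g(q),\qquad r=\frac{\sum_gn_gr_g}{\sum_gn_g}.$$

If the true distribution is $q$ and the estimate is $\hat q$, then group $g$ contributes $K_g(\hat q)-K_g(q)$ to a log weight. The quantity $K(q)$ measures how unlikely the data are. We want to bound the former by the latter for all $g$ and $q$ at once.

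**Lemma 1** *Let $\kappa=1/(1+\sqrt5)$.*

*(a) For every group $g$ and distribution $q$, we have $K_g(r)\le K_g(q)+\frac13K(q)$.*

*(b) There is a distribution $q^\circ$ such that, for every group $g$ and distribution $q$,*

$$K_g(q^\circ)\le K_g(q)+\kappa K(q)\qquad\text{and}\qquad K(q^\circ)\le5K(q).$$

*Proof* See Appendix 2.

Each right-hand side in (b) is minimized by an explicit weighted average of the $r_g$. Finding $q^\circ$ is therefore a convex feasibility problem with one constraint per group and one further constraint.

### 4.2 The balanced RIS estimator

*Balanced RIS* has two parameters, an integer $k\ge3$ and a number $\eta\in(0,1]$. For each observed context $c$ it proceeds as follows.

1. List the $N$ actions taken in context $c$, ordered by trajectory and then by time. Trajectory $i$ occupies an interval $I_i$ of positions, possibly empty.
2. Let $\Delta=\Delta(N)$ be the largest power of two not exceeding $\max(1,N/k)$, so that $\Delta\le N<2k\Delta$. Cut the list into $\lfloor N/\Delta\rfloor$ consecutive *blocks*. Each has length $\Delta$, except that the last has length in $[\Delta,2\Delta)$.
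3. The *core* $G_i$ of trajectory $i$ is the union of the blocks contained in $I_i$. Each nonempty core is a group. The remaining blocks, if any, form one more group.
4. Obtain $q^\circ$ from Lemma 1(b) and set $\hat\pi(\cdot|c)=(1-\eta)q^\circ+\eta r$.

The estimate is then (2). Unobserved contexts may be given any distribution. Taking $\eta=1$ recovers RIS($n$) for every $k$.

The modification only matters when a single trajectory supplies a whole block. It therefore preserves the asymptotic behavior of RIS.

**Proposition 1** *Fix a problem, $k$ and $\eta$. Almost surely, balanced RIS equals RIS($n$) for all sufficiently large $m$. In particular, the two have the same limiting distribution.*

*Proof* For each context visited with positive probability, $N\to\infty$ almost surely. Eventually $\Delta>l$, so all cores are empty and there is one group. Then $K(q^\circ)\le5K(r)=0$, which forces $q^\circ=r$. ∎

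### 4.3 Theoretical analysis

**Theorem 2** *Suppose that either*

*(a) $0<p<3$ and $\hat\pi$ is fitted by RIS($n$), or*

*(b) $0<p<1+\sqrt5$ and $\hat\pi$ is fitted by balanced RIS, with suitable $k$ and $\eta$ depending only on $p$ and $|\mathcal A|$.*

*There is a constant $C=C(p,|\mathcal S|,|\mathcal A|,n)$ such that, for every bounded problem, every $m$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$|\mathrm{IS}(\hat\pi)-\bar\chi|\le C\left(\sqrt{\frac{\log(2/\delta)}m}+\frac{\delta^{-1/p}}m\right). \tag{4}$$

*If each summand $w_iX_i$ in (2) is first clipped to $[-1,1]$, then (4) holds without its second term.*

*Proof* See Appendices 3 and 4.

The clipped estimator is not of the form (2), so it does not contradict Theorem 1. Exponential confidence can thus be recovered by modifying the weighted returns, although no fitting rule alone recovers it.

Our main result combines the two theorems. For a fitting rule $\mathcal R$, let

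$$F_m(\mathcal R,\epsilon)=\sup_{\text{bounded problems}}\Pr\big(|\mathrm{IS}(\hat\pi)-\bar\chi|\ge\epsilon\big).$$

**Theorem 3** *Fix $n\ge0$, $\epsilon>0$, and finite sets with $|\mathcal S|\ge n+3$ and $|\mathcal A|\ge2$. As $m\to\infty$,*

$$F_m(\mathrm{RIS}(n),\epsilon)=m^{-3+o(1)},\qquad \inf_{\mathcal R}F_m(\mathcal R,\epsilon)=m^{-(1+\sqrt5)+o(1)} .$$

*Proof* For the lower bounds, take $x=\epsilon m$ in Theorem 1. For the upper bounds, take $\delta=(3C/(\epsilon m))^p$ in Theorem 2. The right-hand side of (4) is then $\epsilon/3+o(1)$. In each case $p$ may be arbitrarily close to the stated exponent. ∎

The same numbers are the thresholds for uniformly bounded moments.

**Corollary 1** *In the setting of Theorem 3, the supremum over bounded problems of $\mathbf E|\mathrm{RIS}(n)-\bar\chi|^p$ is $O(m^{-p/2})$ for $0<p<3$. It is infinite for $p>3$ and every $m\ge3$. For $0<p<1+\sqrt5$, balanced RIS with suitable parameters attains $O(m^{-p/2})$. For $p>1+\sqrt5$ and $m\ge3$, the supremum is infinite for every fitting rule.*

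*Proof* Choose $p'$ strictly between $p$ and the relevant threshold. For the upper bounds, apply (4) with $p'$ and integrate its $p$th power over $\delta\in(0,1)$. For the lower bounds, Theorem 1 gives a moment of at least $m^{-p}x^{p-p'}$, and $x$ can be arbitrarily large. ∎

## 5 Related work

### 5.1 Importance sampling with an estimated behavior policy

The asymptotic benefit of estimated weights is known in causal inference (Hirano et al. 2003) and Monte Carlo integration (Henmi et al. 2007). Hanna et al. (2021) established it for trajectories. Finite-sample analyses of single-step problems include Li et al. (2015), Ma et al. (2021) and Su et al. (2023). The effect studied here requires sequential data, because one estimated probability enters the same weight many times.

The closest sequential result is that of Zhou et al. (2025). They expand the mean squared error of history-dependent RIS and show that its leading term does not increase with the history length. They assume that the fitted probabilities are bounded below, and their remainder depends on that bound and, off-policy, on the horizon. We do not identify the leading variance constant. We instead bound the tails uniformly in both quantities, with a matching exponent. To our knowledge, neither the exponent for RIS nor the optimal exponent over fitting rules was previously known.

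### 5.2 Concentration of importance sampling

Thomas et al. (2015) give high-confidence evaluation with a known behavior policy. Metelli et al. (2021) and Liang et al. (2025) show that OIS concentrates only polynomially when the true weights satisfy only a moment bound. Transforming or truncating the weights (Ionides 2008) restores exponential concentration in their setting. The clipping in Theorem 2 is this standard remedy. In our lower bounds the true weights all equal one, and the heavy tail is produced entirely by estimation.

### 5.3 Proof techniques

Theorem 1(b) uses Le Cam's two-point method. Representing relative entropy as an integral of quadratic divergences is an established technique (Lesniewski and Ruskai 1999; Nishiyama and Sason 2020). We use it to reduce Lemma 1 to intervals on a line. Generating a Markov chain from independent arrays is also classical (Billingsley 1961). We use a moment generating function bound of Agrawal (2020). The first step of Lemma 2 adapts the proof of the hitting time bound of Norris et al. (2014, Proposition 1.1).

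## 6 Discussion of limitations

The lower bounds are worst-case statements. The hard problem changes with $m$ and with the confidence level, and we do not claim a polynomial rate for any one fixed problem. They apply to estimators of the form (2) with fitting rules as in Definition 2. They do not cover rules that use the target policy or rules with unrestricted history length.

The upper bounds assume finite state and action sets and bounded $X_i$. The constants produced by our proof grow rapidly with the number of contexts, and the value of $k$ is very large. Balanced RIS shows that the lower bound is tight, but we have not evaluated it as a practical method.

## 7 Future work

Three questions remain open here. The first is to identify the factors $m^{o(1)}$ in Theorem 3 and their dependence on $d$. The second is whether the same exponents hold for Gaussian or log-linear policies. The third is to obtain constants small enough to make the clipped estimator useful for confidence intervals.

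## 8 Conclusion

On bounded problems with fixed history length $n$ and fixed finite sets of at least $n+3$ states and two actions, estimating the behavior policy turns an exponential worst-case tail into a polynomial one. The exponent is $3$ for maximum likelihood. The optimal exponent over fitting rules is $1+\sqrt5$, and it can be approached without changing the asymptotic variance of RIS.

## Appendix 1: Lower bound proof

We prove Theorem 1 using the problem of Sect. 3.1 with $h=\lceil\log^2x\rceil$. Any additional states or actions are unused.

Put $\theta(y)=\frac12+\frac y{2\sqrt h}$. For an entering trajectory $i$, define $Y_i$ so that its frequency of $a_1$ at $s_n$ is $\theta(Y_i)$. The variable $Y_i$ lies on a lattice of spacing $2/\sqrt h$.

Let $R(\theta,\theta')$ be $h$ times the relative entropy between Bernoulli distributions with these means, and let $\hat\theta=\hat\pi(a_1|c^\star)$. We have $\hat\pi(a_0|c^\star)\le1-\hat\theta$, and every other context contributes factors of at least one to $w_i$. Hence, for each entering trajectory,

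$$\log w_i\ge R(\theta(Y_i),\hat\theta)-R(\theta(Y_i),\theta),\qquad \mathrm{IS}(\hat\pi)-\bar\chi\ge\frac{w_i-1}m. \tag{5}$$

We will take $u^2$ to be a constant multiple of $\log x$, so that $u\to\infty$ and $u^2=o(h)$. Uniformly over $|y|,|y'|\le3u$, Taylor's theorem gives

$$R(\theta(y'),\theta(y))=\tfrac12(y'-y)^2+o(u^2). \tag{6}$$

If $\theta=\theta(y)$ and $y'$ is a lattice point, Stirling's formula then gives

$$\Pr(Y_i=y')=h^{-1/2}\exp\big(-\tfrac12(y'-y)^2+o(u^2)\big). \tag{7}$$

These error terms do not depend on $m$, $n$ or the rule.

For every $m\ge3$, exactly three trajectories enter with probability at least $1/(27e)$, and exactly two enter with probability at least $1/(4e)$. We condition on the relevant event and label the entering trajectories in order. Their variables $Y_i$ are independent.

**Part (a).** Take $\theta=1/2$. By (7), with probability $\exp(-\frac92u^2+o(u^2))$, each coordinate of $(Y_1,Y_2,Y_3)$ is within $1$ of the corresponding coordinate of $(-u,2u,2u)$. On this event $\hat\theta=\theta(u+O(1))$. By (5) and (6),

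$$\log w_1\ge\tfrac32u^2+o(u^2).$$

**Part (b).** Let $\gamma$ be as in (3). Consider the two problems with $\theta=\theta(-\gamma u)$ and $\theta=\theta(\gamma u)$, and denote their conditional laws by $P_-$ and $P_+$. The MDP, horizon and $\chi$ are the same in both, so the rule uses the same map.

Let $E$ be the event that $|Y_1+u|\le1$ and $|Y_2-u|\le1$. Given $(Y_1,Y_2)$, the law of $D$ does not depend on $\theta$. The same is therefore true of $\hat\theta$. Summing over the lattice pairs $\mathbf y$ in $E$ and using (7),

$$P_-(E,\ \hat\theta\ge\tfrac12)+P_+(E,\ \hat\theta<\tfrac12)\ge\sum_{\mathbf y}\min\{P_-(\mathbf y),P_+(\mathbf y)\}=e^{-(1+\gamma^2)u^2+o(u^2)} .$$

One term on the left is at least half of the right-hand side. Suppose it is the first. On that event $\theta(Y_1)<\frac12\le\hat\theta$, so $R(\theta(Y_1),\hat\theta)\ge R(\theta(Y_1),\frac12)$. By (5) and (6),

$$\log w_1\ge\tfrac12u^2-\tfrac12(1-\gamma)^2u^2+o(u^2)=(\gamma-\gamma^2/2)u^2+o(u^2).$$

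If it is the second term, the same bound holds for $w_2$ under $P_+$.

**Conclusion.** In each part, some problem has an entering trajectory of weight at least $e^{(g+o(1))u^2}$ with probability at least $e^{-(p_*g+o(1))u^2}$. Here $(g,p_*)=(3/2,3)$ in (a), and $(g,p_*)=(\gamma-\gamma^2/2,1+\sqrt5)$ in (b).

Choose $\zeta>0$ with $(1+\zeta)p_*<p$, and set $u^2=(1+\zeta)g^{-1}\log x$. For large $x$ the weight is at least $x+1$ and the probability is at least $x^{-p}$. The theorem follows from (5). ∎

## Appendix 2: Proof of the entropy inequalities

We first prove Lemma 1 for quadratic functions of one variable, and then transfer it to relative entropy.

### Appendix 2.1: Quadratic functions

Let $Q_g(y)=h_g(y-y_g)^2$ with $h_g>0$. Let $Q=\sum_gQ_g$, and let $\bar y$ minimize $Q$.

**Claim 1** *For all $g$ and $y$, we have $Q_g(\bar y)\le Q_g(y)+\frac13Q(y)$.*

*Proof* The case of one group is trivial. Otherwise, translate and rescale so that $y=0$ and the weights sum to one. Put $h=h_g<1$ and $z=\bar y-y_g$. Then $Q_g(\bar y)-Q_g(0)=h(2\bar yz-\bar y^2)$. The Cauchy–Schwarz inequality, applied to the other groups, gives

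$$Q(0)=\bar y^2+Q(\bar y)\ge\bar y^2+hz^2+\frac{(hz)^2}{1-h}=\bar y^2+\frac{hz^2}{1-h}.$$

Consequently,

$$Q(0)-3\big(Q_g(\bar y)-Q_g(0)\big)\ge(1+3h)\bar y^2-6h\bar yz+\frac h{1-h}z^2 .$$

This quadratic form has positive diagonal entries and determinant $h(1-3h)^2/(1-h)\ge0$, so it is nonnegative. ∎

**Claim 2** *There is a $y^\circ$ with $Q(y^\circ)\le5\min Q$ and $Q_g(y^\circ)\le\min(Q_g+\kappa Q)$ for every $g$.*

*Proof* Each constraint defines a nonempty closed interval. Call the first $E_0$ and the others $E_g$. Finitely many intervals have a common point if every two intersect.

Let $y^*$ minimize $Q_g+\kappa Q$. Then $y^*\in E_g$. Also

$$\kappa Q(y^*)\le Q_g(\bar y)+\kappa Q(\bar y)\le(1+\kappa)\min Q.$$

Since $1+1/\kappa<5$, we have $y^*\in E_0$.

Now take two groups, labeled $1$ and $2$. If $y_1=y_2$, their intervals share a center. Otherwise change coordinates so that $y_1=0$ and $y_2=1$. Put

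$$\zeta=\kappa(1+\kappa),\qquad \sigma_1=\frac{h_2}{h_1+h_2},\qquad\sigma_2=1-\sigma_1.$$

Dropping the other groups gives

$$\min(Q_1+\kappa Q)\ge\min\big((1+\kappa)Q_1+\kappa Q_2\big)=h_1\frac{\zeta\sigma_1}{1+\kappa-\sigma_1},$$

and likewise for group $2$. Thus $E_j$ is centered at $y_j$ and has radius at least $u_j$, where $u_j^2=\zeta\sigma_j/(1+\kappa-\sigma_j)$. Equivalently, $\sigma_j=f(u_j)$ for the strictly increasing function

$$f(u)=\frac{(1+\kappa)u^2}{\zeta+u^2},\qquad u\ge0.$$

We show that $f(u)+f(1-u)\le1$ on $[0,1]$. With $v=u(1-u)\in[0,\frac14]$, clearing denominators reduces this to

$$(1+2\kappa)v^2-2\kappa\zeta v-\kappa^2\zeta\le0 .$$

The left side is convex in $v$ and negative at $v=0$. It vanishes at $v=\frac14$, because $4\kappa^2+2\kappa=1$ gives $f(\frac12)=\frac12$. So the inequality holds.

If $u_1+u_2<1$, then $1=f(u_1)+f(u_2)<f(u_1)+f(1-u_1)\le1$, a contradiction. Hence $E_1$ and $E_2$ intersect. ∎

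### Appendix 2.2: Relative entropy

For $x,y\ge0$,

$$\mathrm{kl}(x,y)=\int_0^\infty s\,(x+s)\Big(\frac1{y+s}-\frac1{x+s}\Big)^2ds .$$

For $x,y>0$, both sides and their first derivatives in $x$ vanish at $x=y$, and their second derivatives in $x$ are $1/x=\int_0^\infty2s(x+s)^{-3}ds$. The boundary cases follow by direct evaluation.

For each action $a$ and each $s>0$, define the quadratic

$$Q_g^{a,s}(y)=n_g\,(r_g(a)+s)\Big(y-\frac1{r_g(a)+s}\Big)^2 .$$

Then

$$K_g(q)=\sum_a\int_0^\infty s\,Q_g^{a,s}\Big(\frac1{q(a)+s}\Big)ds. \tag{8}$$

For a vector $\beta$ with positive entries, put

$$J(\beta)=\min_q\sum_g\beta_gK_g(q),\qquad J^{a,s}(\beta)=\min_y\sum_g\beta_gQ_g^{a,s}(y),\qquad r_\beta=\frac{\sum_g\beta_gn_gr_g}{\sum_g\beta_gn_g}.$$

The minimum defining $J^{a,s}(\beta)$ is attained at $y=1/(r_\beta(a)+s)$. The single distribution $r_\beta$ thus minimizes all the integrands simultaneously, and

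$$J(\beta)=\sum_a\int_0^\infty s\,J^{a,s}(\beta)\,ds. \tag{9}$$

*Proof of Lemma 1(a)* Apply Claim 1 with $\bar y=1/(r(a)+s)$ and $y=1/(q(a)+s)$, and integrate using (8). ∎

*Proof of Lemma 1(b)* Let $e_g$ be the coordinate vectors and $\mathbf 1$ their sum. Set $v_0=5J(\mathbf 1)$ and $v_g=J(e_g+\kappa\mathbf 1)$. We must show that the vector $v$ lies in

$$\mathcal U=\{(u_0,(u_g)_g):\ \text{some } q \text{ has } K(q)\le u_0\text{ and }K_g(q)\le u_g\text{ for all }g\}.$$

This set is nonempty, convex, closed under increasing coordinates, and contained in the nonnegative orthant. It is closed because the simplex is compact and each $K_g$ is lower semicontinuous.

If $v\notin\mathcal U$, strict separation gives nonnegative multipliers with $\lambda\cdot v<\inf_{u\in\mathcal U}\lambda\cdot u$. Increasing them slightly preserves this inequality, so we may assume that all are positive. Then

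$$5\lambda_0J(\mathbf 1)+\sum_g\lambda_gJ(e_g+\kappa\mathbf 1)<J\Big(\lambda_0\mathbf 1+\sum_g\lambda_ge_g\Big).$$

For each $a$ and $s$, evaluating at the point $y^\circ$ of Claim 2 gives the reverse inequality, $\ge$, with $J^{a,s}$ in place of $J$. Integrating with (9) gives a contradiction. ∎

## Appendix 3: Exponential moments that do not depend on the horizon

From here on, $C$ denotes a constant that may change from line to line. It may depend on $d$, $|\mathcal A|$, $k$, $\eta$ and the exponents under consideration. It never depends on the problem, $m$ or $\delta$.

### Appendix 3.1: Visit counts

A union bound over all possible block lengths would introduce a factor that grows with the horizon. The next lemma avoids this.

**Lemma 2** *Let $N$ be the total number of visits to a context $c$ in $m$ trajectories. For every $\gamma>0$ and $k\ge1$,*

$$\sum_{j\ge0}\Pr(k2^j\le N<k2^{j+1})^\gamma\le C(\gamma,d).$$

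*Proof* The contexts of one trajectory, continued past the horizon, form a time-homogeneous Markov chain on at most $d$ states. Let $\tau$ be the first time it is at $c$. We may assume $\omega:=\Pr(\tau<l)>0$.

*The first visit.* For $z\ne c$, let $g_z(u)$ be the probability that the first visit to $z$ occurs at time $u$ and precedes $\tau$. Let $f_z(v)$ be the probability that the chain started at $z$ first reaches $c$ at time $v$. For $s<t$,

$$\Pr(c_s=z,\ \tau=t)\le\sum_{u\le s}g_z(u)f_z(t-s).$$

The sum of the right-hand side over $0\le s<t$ is at most $\sum_{u+v\le t}g_z(u)f_z(v)\le\Pr(\tau\le t)$. Summing also over $z$ gives

$$t\Pr(\tau=t)\le d\Pr(\tau\le t).$$

Hence, for $0<\varepsilon\le\frac14$,

$$\Pr(l-\tau\le\sqrt\varepsilon\,l\mid\tau<l)\le2d\sqrt\varepsilon. \tag{10}$$

*One trajectory.* Start the chain at $c$. Let $\mu$ be the expected number of visits to $c$ in $l$ steps, and let $T_1,T_2,\dots$ be independent copies of the return time, which may be infinite. The number of visits in $h$ steps is distributed as $\min\{v:T_1+\dots+T_v\ge h\}$. For $h\le l$, this is unchanged if each $T_j$ is replaced by $\min(T_j,l)$.

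Wald's identity gives $\mu\,\mathbf E\min(T_1,l)\le2l$. By Markov's inequality, the probability of at most $\varepsilon\mu$ visits in $h\le l$ steps is at most $2\varepsilon l/h$.

Let $V$ be the number of visits in one actual trajectory. The last bound, (10) and the strong Markov property give

$$\Pr(V\le\varepsilon\mu\mid V\ge1)\le(2d+2)\sqrt\varepsilon. \tag{11}$$

This is trivially true for $\varepsilon>\frac14$ as well.

*All trajectories.* Put $\nu=\mu\max(1,m\omega)$, so that $\mathbf EN\le\nu$. We claim that

$$\Pr(1\le N\le\varepsilon\nu)\le C\varepsilon^{1/4}\qquad\text{for all }\varepsilon>0. \tag{12}$$

Let $\varepsilon_0=(4d+4)^{-2}$. It suffices to consider $\varepsilon\le\varepsilon_0/4$.

If $m\omega\le\varepsilon^{-1/2}$, then $\varepsilon\nu\le\sqrt\varepsilon\mu$. Applying (11) to the first trajectory that visits $c$ gives (12).

If $m\omega>\varepsilon^{-1/2}$, consider the number of trajectories with more than $\varepsilon_0\mu$ visits. It is binomial, with mean at least $m\omega/2$ by (11). By Chebyshev's inequality it exceeds $m\omega/4$, except with probability at most $8\sqrt\varepsilon$. When it does, $N>\varepsilon_0\nu/4\ge\varepsilon\nu$. This proves (12).

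By (12) and Markov's inequality, for $x\ge1$,

$$\Pr(x\le N<2x)\le C\min\{(x/\nu)^{1/4},\ \nu/x\}.$$

The sum in the lemma is therefore bounded by two geometric series. ∎

### Appendix 3.2: Action tapes

Write $\pi_c$ for the behavior policy's action distribution in context $c$. Give each context an infinite tape of independent draws from $\pi_c$, with different tapes independent. Generate the trajectories in order, reading the next symbol of tape $c$ at every visit to $c$. This produces the correct law of $D$. The list in Sect. 4.2 consists of the first $N_c$ symbols of tape $c$.

For a finite set $U$ of positions on this tape, let $x_U$ be its vector of action counts, and put

$$K_U(q)=|U|\,\mathrm{KL}(x_U/|U|\,\|\,q),\qquad K_\emptyset=0.$$

By convexity, $K_{U\cup U'}\le K_U+K_{U'}$ for disjoint sets.

Fix a power of two $\Delta$. Call the intervals $(j\Delta,(j+1)\Delta]$, for $0\le j<2k$, the *cells*. Let $Z_{c,\Delta}$ be the maximum of $1$ and the following two quantities.

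- The largest value of $\sum_BK_B(\pi_c)$ over $\Delta\le N<2k\Delta$. The sum runs over the blocks $B$ of $[1,N]$, formed with length $\Delta$ as in Sect. 4.2.
- The largest value, over all prefixes $P$ of cells, of

$$\Delta\,\mathrm{KL}\Big(\frac{x_P+(\Delta-|P|)\pi_c}{\Delta}\,\Big\|\,\pi_c\Big). \tag{13}$$

The variable $Z_{c,\Delta}$ depends only on tape $c$. Let $I_{c,i}$ be the interval of that tape read by trajectory $i$, and define

$$Z_c=Z_{c,\Delta(N_c)},\qquad Z=\sum_cZ_c,\qquad W_i=\sum_cK_{I_{c,i}}(\pi_c).$$

Each $W_i$ is the same function of $H_i$, so the $W_i$ are independent and identically distributed.

**Lemma 3** *For every $0<\lambda<1$, we have $\mathbf Ee^{\lambda Z}\le C$. Also $\mathbf Ee^{W_i/(2d)}\le C$.*

*Proof* Agrawal (2020, Theorem I.3) proves that, for any fixed number $v$ of independent draws and $0\le\lambda<1$,

$$\mathbf Ee^{\lambda K_{[1,v]}(\pi_c)}\le(1-\lambda)^{-(|\mathcal A|-1)}. \tag{14}$$

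We combine this with Doob's $L^2$ inequality. If $(q_v)$ is a finite martingale with final term $q_*$ and $f$ is finite and convex, then $e^{f(q_v)/2}$ is a submartingale, so

$$\mathbf E\max_ve^{f(q_v)}\le4\,\mathbf Ee^{f(q_*)}. \tag{15}$$

As $P$ grows within a cell, the distributions in (13) form a martingale that ends at the empirical distribution of the cell. By (14) and (15), the second quantity defining $Z_{c,\Delta}$ has exponential moment of order $\lambda$ at most $C$.

The empirical distributions of $[1,v]$ form a martingale as $v$ decreases. Suppose that $v_0\le v_1$ and $\lambda v_1/v_0\le(1+\lambda)/2$. Taking $f=\lambda v_1\mathrm{KL}(\cdot\|\pi_c)$ in (15), and then using (14), bounds $\mathbf E\max_{v_0\le v\le v_1}e^{\lambda K_{[1,v]}(\pi_c)}$ by $C$. A bounded number of such ranges covers $[\Delta,2\Delta)$, so

$$\mathbf E\max_{\Delta\le v<2\Delta}e^{\lambda K_{[1,v]}(\pi_c)}\le C. \tag{16}$$

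For the first quantity, fix the number of blocks, which is less than $2k$. All blocks but the last are then fixed disjoint cells. The last has a fixed starting point after them and is controlled by (16). Multiplying the bounds by independence, and summing over the number of blocks, shows that

$$\mathbf Ee^{\lambda Z_{c,\Delta}}\le C\qquad\text{uniformly in }\Delta.$$

Choose $\lambda<\lambda'<1$ and put $\gamma=1-\lambda/\lambda'$. Sum over the possible vectors $(\Delta_c)$ of block lengths. Hölder's inequality and independence of the tapes give

$$\begin{aligned}
\mathbf Ee^{\lambda Z}&\le\sum_{(\Delta_c)}\Big(\prod_c\mathbf Ee^{\lambda'Z_{c,\Delta_c}}\Big)^{\lambda/\lambda'}\Pr\big(\Delta(N_c)=\Delta_c\text{ for all }c\big)^\gamma\\
&\le C\prod_c\sum_\Delta\Pr\big(\Delta(N_c)=\Delta\big)^{\gamma/d}.
\end{aligned}$$

The second line uses $\Pr(\bigcap_cE_c)\le\prod_c\Pr(E_c)^{1/d}$, which holds for any collection of at most $d$ events. For $\Delta\ge2$, the event $\Delta(N_c)=\Delta$ is the event $k\Delta\le N_c<2k\Delta$. Lemma 2 therefore bounds the product by $C$.

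Finally, $I_{c,1}=[1,V]$, where $V$ is the first trajectory's visit count. By Hölder's inequality, (16) with $\lambda=\frac34$, and Lemma 2 with $m=k=1$,

$$\mathbf Ee^{K_{I_{c,1}}(\pi_c)/2}\le1+C\sum_{j\ge0}\Pr(2^j\le V<2^{j+1})^{1/3}\le C.$$

Hölder's inequality across contexts gives the bound for $W_i$. ∎

## Appendix 4: Concentration proof

We prove Theorem 2 for balanced RIS, with RIS($n$) included as the case $\eta=1$. The first three subsections are deterministic.

### Appendix 4.1: Estimates in one context

Fix an observed context $c$, and write $N=N_c$ and $\hat\pi_c=\hat\pi(\cdot|c)$. The contribution of a set $U\subseteq[1,N]$ to a log weight is

$$\Phi_c(U)=\sum_ax_U(a)\log\frac{\pi_c(a)}{\hat\pi_c(a)}=K_U(\hat\pi_c)-K_U(\pi_c).$$

It is additive over disjoint sets, and $\log w_i=\sum_c\Phi_c(I_{c,i})$.

The groups are disjoint unions of blocks, so $K(\pi_c)\le Z_c$. By Lemma 1 and convexity, every core satisfies

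$$\Phi_c(G_i)\le\big((1-\eta)\kappa+\eta/3\big)Z_c. \tag{17}$$

Convexity and subadditivity also give

$$N\,\mathrm{KL}(r\|\pi_c)\le Z_c,\qquad N\,\mathrm{KL}(r\|\hat\pi_c)\le N\,\mathrm{KL}(r\|q^\circ)\le K(q^\circ)\le5Z_c .$$

For an action $a$, denote the expected, observed and fitted counts by

$$\Lambda=N\pi_c(a),\qquad z=Nr(a),\qquad M=N\hat\pi_c(a)\ge\eta z.$$

By (1), $|\sqrt z-\sqrt\Lambda|\le\sqrt{Z_c}$ and $|\sqrt M-\sqrt\Lambda|\le4\sqrt{Z_c}$.

Put $x=x_U(a)$ and $\alpha=|U|/N$. Since $M-\Lambda$ sums to zero over actions,

$$\Phi_c(U)=\sum_a\phi_a(U),\qquad \phi_a(U)=x\log(\Lambda/M)+\alpha(M-\Lambda),$$

where the first term is zero when $x=0$.

Call $a$ *common* in this context if $\Lambda\ge64Z_c$, and *rare* otherwise.

For a common action, $z\le2\Lambda$ and $\sqrt{M/\Lambda}\in[\frac12,\frac32]$. Therefore $|\log(\Lambda/M)|\le16\sqrt{Z_c/\Lambda}$, and (1) gives $\mathrm{kl}(\Lambda,M)\le144Z_c$. The identity $\phi_a(U)=(x-\alpha\Lambda)\log(\Lambda/M)+\alpha\,\mathrm{kl}(\Lambda,M)$ yields

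$$|\phi_a(U)|\le16\,|x-\alpha\Lambda|\sqrt{Z_c/\Lambda}+144\,\alpha Z_c. \tag{18}$$

For a rare action,

$$z\le81Z_c,\qquad M\le144Z_c,\qquad|M-\Lambda|\le144Z_c. \tag{19}$$

### Appendix 4.2: The largest weight

Define $L\ge1$ by $L^2e^L=k$. In this subsection $C_0$ denotes an absolute constant, which may change from line to line.

**Lemma 4** *For every trajectory $i$,*

$$\log w_i\le\Big((1-\eta)\kappa+\frac\eta3+\frac{C_0|\mathcal A|}{\sqrt{\eta L}}\Big)Z.$$

*Proof* By (17), it remains to bound $\Phi_c(I_{c,i}\setminus G_i)$. This set is empty if $\Delta=1$, so assume $2\le\Delta\le N/k$. It meets at most two blocks, and each block meets at most two cells. It is therefore a disjoint union of at most four intervals, each contained in a cell. Let $U$ be one of them. Then $\alpha\le1/k\le1/L$.

Fix an action $a$ and a prefix $P$ of that cell. Put $\xi=x_P(a)-|P|\pi_c(a)$ and $y=\Delta\pi_c(a)\le\Lambda/k$. By (13), $\mathrm{kl}(y+\xi,y)\le Z_c$. The variational inequality $\mathrm{kl}(v,y)\ge tv-y(e^t-1)$ then gives, for $|t|\le L$,

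$$t\xi\le Z_c+y(e^t-1-t)\le Z_c+yt^2e^L.$$

Choose $t$ with the sign of $\xi$ and with $|t|=L\sqrt{Z_c/(\Lambda+Z_c)}$. Since $k=L^2e^L$, we obtain $|\xi|\le\frac2L\sqrt{Z_c(\Lambda+Z_c)}$. The interval $U$ is a difference of two prefixes, so

$$|x-\alpha\Lambda|\le\frac4L\sqrt{Z_c(\Lambda+Z_c)}. \tag{20}$$

If $a$ is common, (18) and (20) give $\phi_a(U)\le C_0Z_c/L$.

If $a$ is rare, (20) gives $x\le C_0Z_c/L$. We also have $M\ge\eta x$. Using (19) and $\log v\le\sqrt v$,

$$\phi_a(U)\le x\log\frac{64Z_c}{\eta x}+\frac{144Z_c}L\le8\sqrt{\frac{xZ_c}\eta}+\frac{144Z_c}L\le\frac{C_0Z_c}{\sqrt{\eta L}} .$$

Summing over actions, intervals and contexts proves the lemma. ∎

### Appendix 4.3: The remaining weights

**Lemma 5** *We have*

$$\sum_i\min(|\log w_i|,1)\le C\Big(Z+\sqrt{Z\textstyle\sum_iW_i}\Big),\qquad \#\{i:w_i>e\}\le CZ\big(1+\max_iW_i\big).$$

*Proof* Call a trajectory *exceptional* if it takes a rare action in some context. By (19), there are at most $81|\mathcal A|Z$ exceptional trajectories.

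Summing over observed contexts, define

$$\beta_i=\sum_c\Big(\frac{|I_{c,i}|}{N_c}+\sum_{a\text{ common in }c}\frac{x_{I_{c,i}}(a)}{N_c\pi_c(a)}\Big).$$

Since $z\le2\Lambda$ for common actions, $\sum_i\beta_i\le d(1+2|\mathcal A|)$.

Let $i$ be nonexceptional and take $U=I_{c,i}$. For a rare action $x=0$, so $|\phi_a(U)|\le144\alpha Z_c$. For a common action, (1) gives $(\sqrt x-\sqrt{\alpha\Lambda})^2\le K_U(\pi_c)\le W_i$. Hence

$$|x-\alpha\Lambda|\le\sqrt{W_i}\,\big(\sqrt x+\sqrt{\alpha\Lambda}\big).$$

Substituting in (18) and summing over actions and contexts,

$$|\log w_i|\le C\big(\sqrt{\beta_iW_iZ}+\beta_iZ\big).$$

The first claim follows by the Cauchy–Schwarz inequality. If a nonexceptional trajectory has $w_i>e$, the same bound implies $1\le C\beta_iZ(1+W_i)$. Summing over these trajectories proves the second claim. ∎

### Appendix 4.4: Proof of Theorem 2

Inequality (4) becomes stronger as $p$ increases, so assume $p>2$. Choose $p'>p$, still below $3$ in case (a) and below $1+\sqrt5$ in case (b).

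In case (a) take $\eta=1$. In case (b) take $\eta$ small enough that $(1-\eta)\kappa+\eta/3<1/p'$. In either case, take $k$ large enough that the coefficient in Lemma 4 is strictly less than $1/p'$. These choices depend only on $p$ and $|\mathcal A|$, and in case (a) the value of $k$ affects only the analysis. Lemmas 3 and 4 give

$$\mathbf E\max_iw_i^{p'}\le C. \tag{21}$$

Put $u=\log(2/\delta)$. We use Markov's inequality with (21) and Lemma 3, independence of the $W_i$, and Hoeffding's inequality for the $X_i$. By a union bound, all of the following hold with probability at least $1-\delta$:

$$Z\le Cu,\qquad\sum_iW_i\le C(m+u),\qquad\max_iW_i\le C(u+\log m),$$

$$\max_iw_i\le C\delta^{-1/p'},\qquad\Big|\frac1m\sum_iX_i-\bar\chi\Big|\le C\sqrt{\frac um}.$$

For every $w>0$,

$$|w-1|\le2\min(|\log w|,1)+w\,\mathbf 1\{w>e\}.$$

Since $|X_i|\le1$, Lemma 5 now gives

$$|\mathrm{IS}(\hat\pi)-\bar\chi|\le C\Big(\sqrt{\frac um}+\frac{u(u+\log m)\,\delta^{-1/p'}}m\Big).$$

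If $\delta\ge1/m$, the second term is at most $Cm^{1/p'-1}\log^2(2m)$. This is at most $C\sqrt{u/m}$ because $p'>2$. If $\delta<1/m$, then $\log m\le u$ and $u^2\delta^{-1/p'}\le C\delta^{-1/p}$. This proves (4).

Finally, let $\tilde X_i$ be $w_iX_i$ clipped to $[-1,1]$. Because $X_i\in[-1,1]$,

$$|\tilde X_i-X_i|\le\min(|w_i-1|,2)\le2\min(|\log w_i|,1).$$

On the same event, the error of the clipped estimator is therefore at most $C(\sqrt{u/m}+u/m)$. It is also at most $2$, and so it is at most $C\sqrt{u/m}$. ∎
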